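# A Necessary and Sufficient Learning Rate Condition for the Global Stability of Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for stochastic gradient descent (SGD) from an arbitrary starting point rest on growth assumptions that even small neural networks violate. We show that these assumptions can be traded for a condition on the learning rates, and we find the exact condition. First, every lower bounded objective with a locally Hölder gradient and locally bounded noise moments admits a predetermined, nonincreasing Robbins–Monro schedule under which plain SGD is stable from every initialization. Second, for *every* coercive polynomial model of degree $q+1>2$ with generic data, a nonincreasing Robbins–Monro schedule $\{\eta_k\}$ has this property if and only if

$$\sum_k q^{-k}\log(1/\eta_k)=\infty .$$

For least squares with Gaussian label noise, failure of this condition makes SGD explode with positive probability from almost every initialization, however small the learning rates are. No nondegeneracy of the model is required.

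## 1 Introduction

SGD is normally analyzed under the two conditions of Robbins and Monro [1951]: the learning rates are square summable but not summable. To handle an arbitrary starting point, the classical theory also limits the growth of the gradient and the noise [Blum, 1954; Bertsekas and Tsitsiklis, 2000]. Patel, Zhang and Tian [2022] pointed out that elementary learning problems exceed these limits, and they proposed a theory based on local assumptions.

The central issue in that theory is *stability*: whether the objective stays bounded along the iterates with probability one. Patel et al. obtained stability from one further inequality, their Assumption 5, which links the local Hölder constant to the noise. They left open how restrictive this inequality is and what happens without it. Three examples show that the speed of growth alone does not decide the matter. The first two use the problems from their paper. Proofs are in Appendix A.

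**Example 1: Feed Forward and Recurrent Networks.** Up to a constant, both networks of Patel et al. have the loss $Y\log(1+e^{-U(\theta)})+\frac12\|\theta\|^2$, where $Y$ is uniform on $\{0,1\}$. Here $U=W_1W_2W_3W_4$ for the feed forward network and $U=W_1^3W_2$ for the recurrent one.

**Proposition 1.** *Let $\eta_k\le1/2$ and $\log(1/\eta_k)=O(k+1)$. For either network and any $\delta>0$, there is a nonempty open set of initializations from which the objective tends to infinity with probability at least $1-\delta$.*

**Example 2: Poisson Regression.** The loss is $e^{\theta Z}-YZ\theta$, where $Y$ and $Z$ are independent Poisson variables with mean one. This objective grows far faster than those of Example 1.

**Proposition 2.** *For every initialization and all learning rates with $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$, SGD converges to the minimizer with probability one.*

**Example 3: Linear Network with Noisy Labels.** Fit $z\mapsto W_L\cdots W_1z$, with $L\ge2$ and any widths, by least squares with a positive ridge penalty. The inputs are standard Gaussian. The labels are a linear function of the inputs plus independent standard Gaussian noise.

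**Proposition 3.** *Let $\{\eta_k\}\subset(0,1]$ be nonincreasing, square summable and not summable. If $\sum_k(2L-1)^{-k}\log(1/\eta_k)=\infty$, then from every initialization the iterates are bounded and the gradient tends to zero, with probability one. Otherwise, from almost every initialization the objective tends to infinity with positive probability.*

> **The Problem:** When the gradient grows faster than linearly, for which learning rates is SGD stable from every initialization?

**Contributions.**

1. We remove the stability assumption of Patel et al. by choosing the learning rates. Under their four local assumptions alone, some nonincreasing Robbins–Monro schedule gives the conclusion of their stability theorem from every initialization. One schedule serves all problems whose growth is bounded by some iterated exponential (Theorem 1).
2. For growth of order $q$, we give an explicit third condition that complements the two of Robbins and Monro (Theorem 2).
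3. We prove that this condition is necessary for each individual polynomial model of degree $q+1>2$ with generic data (Theorems 3 and 4). This covers linear networks, linear recurrent networks, matrix and tensor sensing, phase retrieval and networks with polynomial activations. Hence any assumption that gives stability for all Robbins–Monro rates must exclude all of these models.
4. We show that global stability has a cost. Already for a scalar quartic, no vanishing schedule is both globally stable and polynomially fast (Proposition 4).

Table 1 lists the usual ways of dealing with rapid growth. We use none of them.

*Table 1: Earlier approaches to the stability of SGD.*

| Approach | Works |
|---|---|
| Impose a global inequality on the gradient and the noise | Blum [1954]; Bertsekas and Tsitsiklis [2000]; Patel et al. [2022] |
| Assume bounded or recurrent iterates | Kushner and Yin [2003]; Tadić [2015]; Dereich and Kassing [2021] |
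| Add truncation, state-dependent rates, proximal steps or clipping | Chen [2002]; Kamal [2012]; Asi and Duchi [2019]; Zhang et al. [2020] |

The closest negative results concern particular objectives. Divergence on a scalar quartic is well known [De Sa et al., 2015; Asi and Duchi, 2019]. Patel and Berahas [2024] construct objectives on which diminishing steps diverge. Liang and Montúfar [2025] determine the convergence region of constant-step gradient descent for scalar factorization. Hutzenthaler et al. [2011] show that one large noise term can start doubly exponential growth in an Euler scheme, given a superlinear lower bound on the coefficients. No such bound holds for a typical polynomial model, because the leading part of its gradient vanishes on an unbounded set. Our main task is to show that the iterates are not slowed down by this set.

**Limitations.** Our learning rates are scalar, and our necessity theorem covers only polynomial losses with generic data. The stabilizing schedules are too slow for practice, which Section 4.3 shows to be unavoidable. We also do not claim convergence to a single point. In particular, we do not use the Capture Theorem of Patel et al.: its proof infers convergence of a distance from vanishing increments, and the sequence $\sin\log k$ shows that this inference fails.

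## 2 Stochastic Optimization

The task is to minimize $F(\theta)=\mathbb E[f(\theta,X)]$ over $\mathbb R^p$. Gradients in $\theta$ are written $\dot F$ and $\dot f$. Norms are Euclidean, $V_R$ is the closed ball of radius $R$ about the origin, and $|E|$ is the Lebesgue measure of a set $E$. The first four assumptions are those of Patel et al.

**Assumption 1.** $F$ is bounded below by a constant $F_{l.b.}$.

**Assumption 2.** $\dot F$ is locally $\alpha$-Hölder continuous for some $\alpha\in(0,1]$.

**Assumption 3.** $\mathbb E[\dot f(\theta,X)]=\dot F(\theta)$ for every $\theta$.

**Assumption 4.** $\mathbb E\|\dot f(\theta,X)\|^{1+\alpha}$ is bounded on compact sets.

**Definition 1.** An *envelope* is a nondecreasing function $\Gamma:[1,\infty)\to[1,\infty)$ such that $\Gamma(R)$ bounds each of the following on $V_R$: the gap $F-F_{l.b.}$, the $\alpha$-Hölder constant of $\dot F$, and $(\mathbb E\|\dot f(\theta,X)\|^{1+\alpha})^{1/(1+\alpha)}$.

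Under Assumptions 1–4 an envelope always exists, and it also bounds $\|\dot F\|$.

> Assumptions 1–4 are enough for a stabilizing schedule to exist (Theorem 1).

To say which schedules work, we specify the growth.

**Assumption 5.** There is a polynomial envelope, and $\mathbb E\|\dot f(\theta,X)\|\le C(1+\|\theta\|)^q$ for some $C$ and some $q>1$.

The converse concerns polynomial models.

**Assumption 6.** Each $f(\cdot,x)$ is a polynomial that is bounded below and has degree at most $d=q+1>2$. The coefficients of $f(\cdot,X)$ have finite moments of order $1+\alpha$. The homogeneous part of degree $d$ is $H(\theta,z)$, where $z=z(x)\in\mathbb R^m$ is a feature vector and $H$ is a nonzero polynomial in $(\theta,z)$.

**Assumption 7.** One of the following holds.

- (a) $Z=z(X)$ has a bounded density and a finite mean.
- (b) $X$ is uniform on $N$ examples whose features $(z_1,\dots,z_N)$ avoid a Lebesgue null set that depends only on $H$ and $N$. This set is constructed in the proof of Lemma 7.

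*Remark 1.* Assumption 6 implies Assumptions 1–5. If $H$ does not depend on $z$, then Assumption 7(a) is met by adjoining a dummy feature. So gradient descent on every lower bounded polynomial of degree above two is included.

Our strongest conclusion is for regression with noisy labels.

**Assumption 8.** $X=(Z,Y)$ has finite moments of all orders, and

$$f(\theta,X)=\tfrac12\|\phi(\theta,Z)-Y\|^2+\tfrac\lambda2\|\theta\|^2,\qquad\lambda\ge0,$$

where $\phi$ is a polynomial map in $(\theta,z)$ of degree $L\ge2$ in $\theta$. The input $Z$ has a bounded density. Given $Z$, the label $Y$ has an everywhere positive density.

Assumption 8 implies Assumptions 6 and 7(a), with $\alpha=1$ and $q=2L-1$.

## 3 Stochastic Gradient Descent

Given a deterministic $\theta_0$ and independent copies $X_1,X_2,\dots$ of $X$, the iterates are

$$\theta_{k+1}=\theta_k-\eta_k\dot f(\theta_k,X_{k+1}).$$

Throughout, the rates $\eta_k\in(0,1]$ are deterministic. We write

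$$t_k=\sum_{j<k}\eta_j,\qquad g_k=\dot F(\theta_k),\qquad \xi_k=\dot f(\theta_k,X_{k+1})-g_k,\qquad\mathcal F_k=\sigma(X_1,\dots,X_k).$$

**Property 1.** $\{\eta_k\}$ is nonincreasing.

**Property 2.** $\sum_k\eta_k^{1+\alpha}<\infty$.

**Property 3.** $\sum_k\eta_k=\infty$.

The new condition depends on the growth order $q$.

**Property 4.** $B_q:=\sum_{k\ge0}q^{-k-1}\log(1/\eta_k)=\infty$.

*Remark 2.* Constant, polynomially decaying and exponentially decaying rates all have $B_q<\infty$. Still, Properties 1–4 are compatible. Use the rate $1/T_i$ for $T_i$ consecutive steps, with $T_1=1$ and $T_{i+1}=\lceil\exp(\exp(T_i^2))\rceil$. This schedule has all four properties for every $\alpha$ and $q$. It also satisfies $\eta_kt_k^b\to0$ for every $b$.

> For coercive polynomial models with generic data, and under Properties 1–3, Property 4 is equivalent to global stability (Theorem 4).

## 4 Global Convergence & Stability

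We use the notion of stability of Patel et al., together with a strong form of success and a strong form of failure.

**Definition 2.**

- SGD is *stable* from $\theta_0$ if $\mathbb P[\limsup_kF(\theta_k)=\infty]=0$.
- A run *settles* if $F(\theta_k)$ has a finite limit and the series $\sum_k\eta_k\|g_k\|^2$ and $\sum_k\eta_k\xi_k$ converge.
- Under Assumption 6, let $D_k=dq^k$. A run *explodes* if $\limsup_k|F(\theta_k)|^{1/D_k}\ge2$.

The next lemma, proved in Appendix B, spells out these outcomes.

**Lemma 1.**

1. *Under Assumptions 1–4 and Property 3, a run that settles has $\liminf_k\|g_k\|=0$, and all its accumulation points are stationary. If $F$ is coercive, the run is bounded and $g_k\to0$.*
2. *Under Assumption 6, almost every run that explodes has $\limsup_kF(\theta_k)=\infty$ and $\lim_k(1+\|\theta_k\|)^{1/q^k}\ge2$.*

### 4.1 Recapture Strategy and Global Convergence Analysis

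We do not try to keep the iterates from escaping. In $k$ steps they can only travel a limited distance, and a sufficiently small learning rate restores descent at that distance. Under global smoothness, a comparable recovery after a bad transient is familiar [Yang et al., 2023]. Here the smoothness deteriorates as the iterates escape, so the learning rates must fall faster than it does. Assumptions 1–4 hold throughout this subsection, and the proofs are in Appendix C.

For $k\le n\le\infty$, call the interval $[k,n]$ *$\epsilon$-regular* if, for every finite $l\in[k,n]$,

$$\Big\|\sum_{j=k}^{l-1}\eta_j\xi_j\Big\|\le\epsilon
\quad\text{and}\quad
\Big|F(\theta_l)-F(\theta_k)+\sum_{j=k}^{l-1}\eta_j\|g_j\|^2\Big|\le2\epsilon .\tag{1}$$

The basic estimate adapts the stopping argument of Patel et al. to balls of varying radius.

**Lemma 2.** *Let $k<n\le\infty$, let $r_j\ge1$ be deterministic, and let $\tau=\inf\{j\ge k:\|\theta_j\|>r_j\}$. There is a constant $C_p$, depending only on $p$, such that for every $\epsilon\in(0,1]$,*

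$$\mathbb P\big[[k,n\wedge\tau]\text{ is not }\epsilon\text{-regular}\mid\mathcal F_k\big]\le\frac{C_p}{\epsilon^2}\sum_{k\le j<n}\eta_j^{1+\alpha}\,\Gamma(r_j+1)^4 .$$

This gives a criterion for settling that needs no coercivity. Define

$$S(k,R)=\sum_{j\ge k}\eta_j^{1+\alpha}\,\Gamma\Big(R+2+\sqrt{(\Gamma(R)+2)\,t_j}\Big)^4 .$$

**Lemma 3 (Recapture).** *Suppose there are deterministic $k_i$ and $R_i\ge1$ with $\mathbb P[\|\theta_{k_i}\|>R_i]\to0$ and $S(k_i,R_i)\to0$. Then SGD settles with probability one.*

The radius $R_i$ can be fixed before the rates from time $k_i$ onward are chosen. Both requirements can therefore be met by induction.

**Theorem 1 (Universal Stability).** *Let $\Gamma^*:[1,\infty)\to[1,\infty)$ be nondecreasing. There is a schedule, depending only on $\Gamma^*$, that satisfies Properties 1–3 for every $\alpha\in(0,1]$ and has the following property. For every problem that satisfies Assumptions 1–4 with $\Gamma(R)\le\Gamma^*(R)$ for all large $R$, and for every $\theta_0$, SGD settles with probability one.*

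Taking $\Gamma^*=\Gamma$ covers any given problem. Taking $\Gamma^*(R)$ to be the $\lceil R\rceil$-fold exponential of $R$ gives one schedule for all problems whose envelope is bounded by some iterated exponential. This includes Examples 1–3.

For growth of order $q$, Property 4 ensures that the learning rates overtake the iterates.

**Lemma 4.** *Under Assumption 5 and Property 4, for every $\theta_0$ and $\delta>0$ there are $k_i\to\infty$ with $\mathbb P[\|\theta_{k_i}\|>\eta_{k_i}^{-\delta}]\to0$.*

We also use a version of the standard principle that recurrence implies convergence [Kushner and Yin, 2003].

**Lemma 5.** *If $F$ is coercive and Property 2 holds, then with probability one either $\|\theta_k\|\to\infty$ or the run settles.*

**Theorem 2 (Sufficiency).** *Suppose Assumptions 1–5 and Properties 1–4 hold, together with one of the following.*

- *(i) $\eta_kt_k^b\to0$ for every $b>0$.*
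- *(ii) There are $b,R_0\ge1$ such that $F(\theta)-F_{l.b.}\ge\|\theta\|^{1/b}$ and $\|\dot F(\theta)\|\ge\|\theta\|^{-b}$ whenever $\|\theta\|\ge R_0$.*

*Then, from every $\theta_0$, SGD settles with probability one. Condition (ii) holds for every coercive polynomial $F$.*

### 4.2 Leading-Coefficient Strategy and Stability Analysis

For the converse, a step-by-step lower bound on $\|\theta_k\|$ is unavailable, because any step may land near a zero of $\dot H(\cdot,z)$. Instead we regard the whole $k$-step computation as one polynomial in $\theta_0$. We bound its leading coefficient from below, and then use the fact that such a polynomial is large outside a small set. Assumptions 6 and 7 hold throughout this subsection, and the remaining proofs are in Appendix D.

Let $Z_k=z(X_k)$ and $\bar H=\mathbb E[H(\cdot,Z)]$. Define

$$\Psi_0(w)=w,\qquad\Psi_{k+1}(w)=\dot H(\Psi_k(w),Z_{k+1}),\qquad\Lambda_k(w)=\bar H(\Psi_k(w)).$$

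The polynomial $\Lambda_k$ is homogeneous of degree $D_k$ and does not involve the learning rates.

**Lemma 6.** *$F(\theta_k)$ is a polynomial in $\theta_0$ of degree at most $D_k$. Along any line $\theta_0=w_0+tw$, its coefficient of $t^{D_k}$ has modulus at least $e^{-B_qD_k}|\Lambda_k(w)|$.*

The key step is to rule out cancellation in $\Lambda_k$. Because the update is a gradient, $\dot H(\cdot,z_*)$ has a real eigenvector with a nonzero eigenvalue, for a suitable feature vector $z_*$. This determines $\Lambda_k$ at the eigenvector when all features equal $z_*$. We then replace $z_*$ by the true features one at a time. The $j$th replacement affects only a fraction $O(q^{-j})$ of the degree, so the losses are summable.

**Lemma 7.** *There is a deterministic unit vector $v$ such that $\kappa:=\limsup_k|\Lambda_k(v)|^{1/D_k}>0$ with probability one.*

**Theorem 3 (Explosion).** *Suppose Assumptions 6 and 7 hold.*

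1. *With probability one, simultaneously for all $R>0$ and all schedules with $B_q<\infty$,*
$$\frac{|\{\theta_0\in V_R:\text{the run from }\theta_0\text{ does not explode}\}|}{|V_R|}\le\frac{16\,p\,e^{B_q}}{\kappa R}.$$
2. *If Assumption 8 holds and $B_q<\infty$, then from Lebesgue almost every $\theta_0$, SGD explodes with positive probability.*

*Proof of part 1.* Fix data for which $\kappa>0$. By Lemma 6 on the line $\theta_0=tv$ and Chebyshev's inequality (2),

$$\limsup_k\ \sup_{\theta_0\in V_R}|F(\theta_k)|^{1/D_k}\ge\tfrac12R\,e^{-B_q}\kappa .$$

Now apply Lemma 8 with $a=2$. ∎

Theorem 3 does not require Properties 1–3. Its order $1/R$ cannot be improved, as $F=\theta^4/4$ shows.

*Remark 3.* Normalizing an escape rate by the degree is the idea behind Green functions in complex dynamics [Sibony, 1999]. A series of the form $B_q$ gives the capacity of a nonautonomous Julia set in one variable [Brück and Büger, 2003].

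*Remark 4.* Under Assumption 8, every stationary distribution of constant-rate SGD is singular with respect to Lebesgue measure. Otherwise, by part 2 and Lemma 1, a stationary chain would tend to infinity with positive probability.

### 4.3 The Exact Criterion and Its Cost

**Theorem 4 (Characterization).** *Suppose Assumptions 6 and 7 and Properties 1–3 hold. Suppose also that $F$ is coercive, or that $\eta_kt_k^b\to0$ for every $b>0$. Then the following are equivalent.*

1. $\sum_kq^{-k}\log(1/\eta_k)=\infty$.
2. *From every $\theta_0$, SGD settles with probability one.*
3. *SGD is stable from every $\theta_0$.*

*Under Assumption 8, they are also equivalent to the following.*

4. *SGD is stable from a set of initializations of positive Lebesgue measure.*

*Proof.* By Theorem 2, statement 1 implies statement 2, which implies statements 3 and 4. Suppose statement 1 fails. By Theorem 3(1) and dominated convergence, the probability of explosion averaged over $\theta_0\in V_R$ tends to one as $R\to\infty$. So statement 3 fails. Under Assumption 8, statement 4 fails by Theorem 3(2). ∎

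Property 4 is expensive. It forces $\log(1/\eta_k)\ge q^k/k^2$ infinitely often. For such $k$ and $n=\lfloor1/\eta_k\rfloor$, Property 1 gives $t_n\le k+1=O(\log\log n)$. Dropping monotonicity does not restore a useful rate, as we prove in Appendix D.

**Proposition 4.** *Apply noiseless SGD to $F(\theta)=\theta^2/2+\theta^4/4$ on $\mathbb R$, with any schedule such that $\eta_k\to0$. If it is stable from every $\theta_0$, then $\liminf_kt_k/\log k=0$. In that case, for all but countably many $\theta_0$, we have $\limsup_kk^\epsilon|\theta_k|=\infty$ for every $\epsilon>0$.*

## 5 Conclusion

We asked which learning rates make SGD stable from every initialization when the gradient grows superlinearly. Such rates always exist under the local assumptions of Patel et al. For coercive polynomial models with generic data, the nonincreasing Robbins–Monro rates that work are exactly those for which one series diverges, and this series depends on the model only through its degree. The usual schedules fail the test. For these schedules, restrictions on the initialization and the noise, or safeguards such as clipping, are therefore needed by the algorithm and not merely by its analysis.

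The exact criterion remains open for exceptional finite data sets, for general matrix-valued rates and for piecewise polynomial networks.

## References

- H. Asi and J. C. Duchi. Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity. *SIAM J. Optim.*, 2019.
- B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 1965.
- D. P. Bertsekas and J. N. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM J. Optim.*, 2000.
- J. R. Blum. Approximation methods which converge with probability one. *Ann. Math. Statist.*, 1954.
- J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- R. Brück and M. Büger. Generalized iteration. *Comput. Methods Funct. Theory*, 2003.
- Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.*, 1973.
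- H.-F. Chen. *Stochastic Approximation and Its Applications*. Kluwer, 2002.
- C. De Sa, K. Olukotun and C. Ré. Global convergence of stochastic gradient descent for some non-convex matrix problems. *ICML*, 2015.
- S. Dereich and S. Kassing. Convergence of stochastic gradient descent schemes for Łojasiewicz-landscapes. arXiv:2102.09385, 2021.
- M. Hutzenthaler, A. Jentzen and P. E. Kloeden. Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients. *Proc. R. Soc. A*, 2011.
- S. Kamal. Stabilization of stochastic approximation by step size adaptation. *Systems Control Lett.*, 2012.
- H. J. Kushner and G. G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.
- S. Liang and G. Montúfar. Gradient descent with large step sizes: chaos and fractal convergence region. arXiv:2509.25351, 2025.
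- V. Patel and A. S. Berahas. Gradient descent in the absence of global Lipschitz continuity of the gradients. *SIAM J. Math. Data Sci.*, 2024.
- V. Patel, S. Zhang and B. Tian. Global convergence and stability of stochastic gradient descent. *NeurIPS*, 2022. arXiv:2110.01663.
- H. Robbins and S. Monro. A stochastic approximation method. *Ann. Math. Statist.*, 1951.
- N. Sibony. Dynamique des applications rationnelles de $\mathbb P^k$. *Panoramas et Synthèses*, 1999.
- V. B. Tadić. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. *Stochastic Process. Appl.*, 2015.
- J. Yang, X. Li, I. Fatkhullin and N. He. Two sides of one coin: the limits of untuned SGD and the power of adaptive methods. *NeurIPS*, 2023.
- J. Zhang, T. He, S. Sra and A. Jadbabaie. Why gradient clipping accelerates training: a theoretical justification for adaptivity. *ICLR*, 2020.

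## A Details for the Examples

### A.1 Feed Forward and Recurrent Networks

*Proof of Proposition 1.* In both networks $U=\prod_iW_i^{m_i}$, with $m_i\in\{1,3\}$ and $\sum_im_i=4$. At iteration $k$, let $w_k=\min_i|W_i|$ and $\rho_k=\max_i|W_i|/w_k$. Let $n_k$ be the number of ones among the first $k$ labels. Choose $C$ with $C(k+1)\ge\log(8\cdot12^k/\eta_k)$ for all $k$, and put

$$\Sigma=C\sum_{k\ge0}(k+1)3^{-n_k}.$$

Since $\mathbb E[3^{-n_k}]=(2/3)^k$, the sum $\Sigma$ is finite almost surely.

Start from a point with $U<0$ and $\rho_0<2$, and work on the event $\{\log w_0\ge2\Sigma\}$. We show by induction that, at iteration $k$,

$$U<0,\qquad\rho_k\le2\cdot12^k,\qquad3^{-n_k}\log w_k\ge\log w_0-C\sum_{j<k}(j+1)3^{-n_j}.$$

The last inequality gives $\log w_k\ge3^{n_k}\Sigma\ge C(k+1)$. Since $|U|\ge w_k^3\max_i|W_i|$, it follows that

$$\beta_i:=\eta_k|U|/W_i^2\ge\eta_kw_k^2/\rho_k\ge4 .$$

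A step with label zero multiplies every weight by $1-\eta_k\ge1/2$, which preserves the claim. A step with label one multiplies $W_i$ by

$$1-\eta_k-\frac{m_i\beta_i}{1+e^U}\in[-3\beta_i,-\beta_i/4].$$

All weights change sign, so $U$ stays negative. Moreover $\rho_{k+1}\le12\rho_k$ and $w_{k+1}\ge\eta_kw_k^3/4$. This completes the induction.

Thus $w_k\to\infty$, and the ridge penalty gives $F(\theta_k)\to\infty$. The event has probability at least $1-\delta$ once $w_0$ is large. ∎

### A.2 Poisson Regression

*Proof of Proposition 2.* The objective $F(\theta)=\exp(e^\theta-1)-\theta$ is coercive, and its only stationary point is $0$. Assumptions 1–4 hold with $\alpha=1$. By Lemmas 1 and 5, it suffices to exclude $|\theta_k|\to\infty$.

The increment is $\eta_kZ_{k+1}(Y_{k+1}-e^{\theta_kZ_{k+1}})$. It is at most $\eta_kZ_{k+1}Y_{k+1}$, which tends to zero almost surely because $\sum\eta_k^2<\infty$. So if $|\theta_k|\to\infty$, the sign of $\theta_k$ is eventually constant.

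Let $\zeta_k=\eta_kZ_{k+1}(Y_{k+1}-1)$. These variables are independent and centered, with summable variances, so $\sum\zeta_k$ converges almost surely. The increment is at most $\zeta_k$ when $\theta_k\ge0$ and at least $\zeta_k$ when $\theta_k\le0$. This excludes both $\theta_k\to\infty$ and $\theta_k\to-\infty$. ∎

### A.3 Linear Network with Noisy Labels

*Proof of Proposition 3.* Assumption 8 holds and $F$ is coercive. Apply Theorem 2, Theorem 3(2) and Lemma 1. ∎

## B Technical Lemmas

*Proof of Lemma 1.* For part 1, the statement about the limit inferior follows from Property 3. Suppose $\|\dot F\|\ge c>0$ on the ball of radius $2\rho$ about an accumulation point. Choose $k$ so that $\theta_k$ is within $\rho$ of that point and

$$\sup_l\Big\|\sum_{j=k}^l\eta_j\xi_j\Big\|<\rho/2,\qquad\sum_{j\ge k}\eta_j\|g_j\|^2<c\rho/2 .$$

While the iterates remain in the ball, the sum of $\eta_j\|g_j\|$ from time $k$ is less than $\rho/2$. By induction they never leave the ball. Then $c^2\sum_{j\ge k}\eta_j<\infty$, which contradicts Property 3. If $F$ is coercive, convergence of $F(\theta_k)$ makes the run bounded, and stationarity of all accumulation points gives $g_k\to0$.

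For part 2, $F$ is bounded below, so $\limsup_kF(\theta_k)=\infty$. We have $\|\dot f(\theta,X_j)\|\le A_j(1+\|\theta\|)^q$, where the $A_j$ are identically distributed and integrable. Hence

$$1+\|\theta_{k+1}\|\le(1+A_{k+1})(1+\|\theta_k\|)^q .$$

So the sequence $q^{-k}\log(1+\|\theta_k\|)+\sum_{j>k}q^{-j}\log(1+A_j)$ is almost surely finite and nonincreasing. Therefore $q^{-k}\log(1+\|\theta_k\|)$ converges. Since $|F(\theta)|\le C(1+\|\theta\|)^d$, the limit is at least $\log2$ on a run that explodes. ∎

We use two classical inequalities for real polynomials. The first is Chebyshev's. If $Q$ is univariate of degree at most $D$, with coefficient $c$ at $t^D$, then

$$\max_{|t|\le R}|Q(t)|\ge|c|(R/2)^D.\tag{2}$$

The second is the Remez inequality of Brudnyi and Ganzburg [1973]. If $Q$ has degree at most $D$ on $\mathbb R^\nu$, $V$ is a ball, and $E\subset V$ has positive measure, then

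$$\sup_V|Q|\le\big(4\nu|V|/|E|\big)^D\sup_E|Q|.\tag{3}$$

**Lemma 8.** *Let $Q_k$ be polynomials on $\mathbb R^\nu$ of degree at most $D_k$. Suppose that $M=\limsup_k\sup_V|Q_k|^{1/D_k}>0$ for a ball $V$. Then, for every $a>0$,*

$$\big|\{x\in V:\limsup_k|Q_k(x)|^{1/D_k}<a\}\big|\le4\nu|V|\,a/M .$$

*Moreover, $\limsup_k|Q_k|^{1/D_k}>0$ almost everywhere on $\mathbb R^\nu$. This last conclusion also holds if the degrees are only $O(D_k)$.*

*Proof.* Let $E_k=\{x\in V:|Q_k(x)|\le a^{D_k}\}$. By (3), $\liminf_k|E_k|\le4\nu|V|a/M$. The set in the statement lies in $\liminf_kE_k$, so Fatou's lemma gives the bound. For the second claim, let $a\downarrow0$ and then enlarge $V$. Replacing $D_k$ by a constant multiple does not affect positivity of either limit superior. ∎

**Lemma 9.** *Let $Z\in\mathbb R^m$ have a bounded density and a finite mean, and fix $z_*$. There are $C,c>0$ such that, for every $D>0$, every polynomial $Q$ of degree at most $D$, and every $a\ge0$,*

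$$\mathbb P\big[|Q(Z)|<e^{-aD}|Q(z_*)|\big]\le Ce^{-ca}.$$

*Proof.* Let $V$ be the ball of radius $e^{a/(2m)}$ about $z_*$. By (3), the part of $V$ where the inequality holds has measure at most $4m|V|e^{-a}=O(e^{-a/2})$. By Markov's inequality, $\mathbb P[Z\notin V]=O(e^{-a/(2m)})$. ∎

**Lemma 10.** *A coercive polynomial satisfies condition (ii) of Theorem 2.*

*Proof.* We use two standard facts [Bochnak et al., 1998]. A polynomial has finitely many critical values. An eventually positive semialgebraic function of $r$ is asymptotic to $cr^a$ as $r\to\infty$, for some $c>0$ and rational $a$.

By the first fact and coercivity, the critical set of $F$ is compact. So the minima of $F-F_{l.b.}$ and of $\|\dot F\|$ over the sphere of radius $r$ are eventually positive semialgebraic functions of $r$. The first tends to infinity, so its exponent is positive. Take $b$ and $R_0$ large. ∎

## C Global Convergence Analysis

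### C.1 Regular Intervals

*Proof of Lemma 2.* Put $s=1+\alpha$, $\Gamma_j=\Gamma(r_j+1)$ and $\Delta_j=\theta_{j+1}-\theta_j$. Let $S$ be the sum in the statement, and let $\chi_j=\mathbf 1[j<\tau]$, which is $\mathcal F_j$-measurable. All probabilities below are conditional on $\mathcal F_k$.

The martingale differences $\chi_j\eta_j\xi_j$ and $\chi_j\eta_jg_j'\xi_j$ have conditional $s$th moments at most $4\eta_j^s\Gamma_j^4$. For real martingale differences and $1\le s\le2$, we have $\mathbb E|\sum_j\zeta_j|^s\le2\sum_j\mathbb E|\zeta_j|^s$ [von Bahr and Esseen, 1965]. Apply this coordinatewise, with Doob's maximal inequality. Outside an event of probability $O(S/\epsilon^s)$, all partial sums of both sequences, from $k$ up to $n$, have norm at most $\epsilon$.

By Markov's inequality, outside a further event of probability at most $S/\epsilon$,

$$\sum_{k\le j<n}\chi_j\Gamma_j\|\Delta_j\|^s\le\epsilon .$$

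Off these events, $\|\Delta_j\|\le1$ for $k\le j<n\wedge\tau$. So the segment from $\theta_j$ to $\theta_{j+1}$ lies in $V_{r_j+1}$, and Hölder continuity gives

$$\big|F(\theta_{j+1})-F(\theta_j)+\eta_j\|g_j\|^2+\eta_jg_j'\xi_j\big|\le\Gamma_j\|\Delta_j\|^s .$$

Summing over $j$ proves (1). ∎

We record two consequences of (1). First, if $\|\theta_k\|\le R$ and $[k,l]$ is $1$-regular, then

$$F(\theta_l)-F_{l.b.}+\sum_{j=k}^{l-1}\eta_j\|g_j\|^2\le\Gamma(R)+2.\tag{4}$$

Second, *a run settles if, for every $\epsilon\in\{1,\frac12,\frac13,\dots\}$, some interval $[k,\infty)$ is $\epsilon$-regular.* Indeed, (4) makes $\sum\eta_j\|g_j\|^2$ finite. By (1), both $\sum_{j<l}\eta_j\xi_j$ and $F(\theta_l)+\sum_{j<l}\eta_j\|g_j\|^2$ are Cauchy sequences.

*Proof of Lemma 3.* Fix $\epsilon\in(0,1]$. Apply Lemma 2 with $k=k_i$, $n=\infty$ and

$$r_j=R_i+1+\sqrt{(\Gamma(R_i)+2)\,t_j}.$$

Suppose that $\|\theta_k\|\le R_i$ and $[k,\tau]$ is $\epsilon$-regular. If $\tau$ were finite, then (1), (4) and the Cauchy–Schwarz inequality would give

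$$\|\theta_\tau\|\le R_i+1+\sum_{j=k}^{\tau-1}\eta_j\|g_j\|\le r_\tau,$$

contrary to the definition of $\tau$. So the probability that no interval $[k,\infty)$ is $\epsilon$-regular is at most

$$\mathbb P[\|\theta_{k_i}\|>R_i]+C_pS(k_i,R_i)/\epsilon^2,$$

which tends to zero. ∎

*Proof of Lemma 5.* Fix $\epsilon\in(0,1]$ and an integer $R\ge1$. Choose $r\ge1$ with $\{F-F_{l.b.}\le\Gamma(R)+2\}\subset V_r$. Let $\sigma_l$ be the first $k\ge l$ with $\theta_k\in V_R$.

On each event $\{\sigma_l=k\}$, apply Lemma 2 with $r_j=r$ and $n=\infty$. By (4), regularity of $[k,\tau]$ forces $\tau=\infty$. Hence

$$\mathbb P\big[\sigma_l<\infty,\ [\sigma_l,\infty)\text{ is not }\epsilon\text{-regular}\big]\le C_p\epsilon^{-2}\Gamma(r+1)^4\sum_{j\ge l}\eta_j^{1+\alpha},$$

which tends to zero as $l\to\infty$. So almost every run that visits $V_R$ infinitely often settles. Take the union over $R$. ∎

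### C.2 A Universal Schedule

*Proof of Theorem 1.* Stage $i\ge1$ will consist of $T_i$ steps with rate $1/T_i$. It starts at time $k_i=T_1+\dots+T_{i-1}$. Given $k_i$, define

$$\rho_{i,0}=i,\qquad\rho_{i,j+1}=\rho_{i,j}+i(k_i+1)\Gamma^*(\rho_{i,j}),\qquad R_i=\rho_{i,k_i},$$

$$A_i=\Gamma^*\Big(R_i+2+\sqrt{i(\Gamma^*(R_i)+2)}\Big),\qquad T_i=\big\lceil(2^iA_i^4)^i\big\rceil .$$

The sequences $R_i$, $A_i$ and $T_i$ are nondecreasing. Stage $i$ contributes $1$ to $\sum\eta_k$, and it contributes $T_i^{-\alpha}\le2^{-\alpha i^2}$ to $\sum\eta_k^{1+\alpha}$. So Properties 1–3 hold.

Fix a problem and $\theta_0$. Take $i\ge\max(\|\theta_0\|,1/\alpha)$ so large that $\Gamma\le\Gamma^*$ on $[i,\infty)$. By Markov's inequality,

$$\mathbb P\big[\|\theta_j\|\le\rho_{i,j},\ \|\theta_{j+1}\|>\rho_{i,j+1}\big]\le\frac1{i(k_i+1)}.$$

Summing over $j<k_i$ gives $\mathbb P[\|\theta_{k_i}\|>R_i]\le1/i$.

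In stage $l\ge i$ we have $t_j\le l$ and $R_i\le R_l$. Therefore

$$S(k_i,R_i)\le\sum_{l\ge i}T_l^{-\alpha}A_l^4\le\sum_{l\ge i}2^{-l}\longrightarrow0 .$$

Lemma 3 completes the proof. ∎

### C.3 Sufficiency of Property 4

*Proof of Lemma 4.* For $K\ge\max(1,\|\theta_0\|)$, define $\rho_0=K$ and $\rho_{k+1}=\rho_k+K(k+1)^2\eta_k\rho_k^q$. By Assumption 5 and Markov's inequality at the first violation,

$$\mathbb P[\|\theta_k\|>\rho_k\text{ for some }k]\le\sum_{k\ge0}\frac{2^qC}{K(k+1)^2}=O(1/K).$$

Put $u_k=\log\rho_k\ge0$, $a_k=\log(1/\eta_k)$ and $c_k=\log(2K(k+1)^2)$. Then

$$u_{k+1}\le\max(u_k,\,qu_k-a_k)+c_k=qu_k-\min\big((q-1)u_k,\,a_k\big)+c_k .$$

Divide by $q^{k+1}$ and sum over $k$ to obtain

$$\sum_kq^{-k-1}\min\big((q-1)u_k,\,a_k\big)\le u_0+\sum_kq^{-k-1}c_k<\infty .$$

If $u_k\ge\delta a_k$ for all large $k$, this bound would give $B_q<\infty$. So $\rho_k<\eta_k^{-\delta}$ for infinitely many $k$. For each large integer $i$, take $K=i$ and let $k_i\ge i$ be such an index. ∎

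*Proof of Theorem 2.* Take $k=k_i$ from Lemma 4 and $R=\eta_k^{-\delta}$, with $\delta$ chosen below.

*Case (i).* Since $\Gamma$ is a polynomial, there are $C$ and $b'$, independent of $k$ and $R$, such that

$$S(k,R)\le CR^{b'}\sum_{j\ge k}\eta_j^{1+\alpha}(1+t_j)^{b'}\le CR^{b'}\eta_k^{\alpha/2}\sum_{j\ge0}\eta_j^{1+\alpha/2}(1+t_j)^{b'}.$$

The second inequality uses Property 1. By (i), the last series is at most a constant times $\sum_j\eta_j(1+t_j)^{-2}$, which is finite. With $\delta=\alpha/(4b')$ we get $S(k,R)\to0$ as $i\to\infty$, and Lemma 3 applies.

*Case (ii).* Put $r=\max(R_0,(\Gamma(R)+2)^b)$ and $T=(\Gamma(R)+2)r^{2b}$. Let $n$ be the first index with $t_n-t_k>T$. Apply Lemma 2 with $r_j=r$ and $\epsilon=1$. By Property 1, the probability that $[k,n\wedge\tau]$ is not $1$-regular is at most

$$C_p\,\eta_k^\alpha\,(T+1)\,\Gamma(r+1)^4\le C\eta_k^\alpha R^{b'},$$

for some $C$ and $b'$ independent of $k$ and $R$. With $\delta=\alpha/(2b')$, this tends to zero.

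Suppose that $\|\theta_k\|\le R$ and $[k,n\wedge\tau]$ is $1$-regular. By (4) and the lower bound on $F$, we have $\|\theta_{n\wedge\tau}\|\le r$, so $\tau>n$. By (4) and the choice of $T$, some $j\in[k,n)$ has $\|g_j\|<r^{-b}$. Since $\|\theta_j\|\le r$, the lower bound on $\|\dot F\|$ forces $\|\theta_j\|<R_0$.

Thus the probability of visiting $V_{R_0}$ at or after time $k_i$ tends to one. Since $k_i\to\infty$, this ball is almost surely visited infinitely often, and Lemma 5 applies. The final assertion of the theorem is Lemma 10. ∎

## D Stability Analysis

### D.1 The Leading Coefficient

*Proof of Lemma 6.* Each update is a polynomial map of degree at most $q$, which gives the degree bound. Along the line, let $c_k$ be the coefficient of $t^{q^k}$ in $\theta_k$. Only the part of degree $q$ in the update contributes to $c_{k+1}$. So $c_0=w$ and $c_{k+1}=-\eta_k\dot H(c_k,Z_{k+1})$. By homogeneity,

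$$c_k=\pm\Big(\prod_{j<k}\eta_j^{\,q^{k-1-j}}\Big)\Psi_k(w),$$

and the product is at least $e^{-B_qq^k}$. The coefficient of $t^{D_k}$ in $F(\theta_k)$ is $\bar H(c_k)$, and $\bar H$ is homogeneous of degree $d$. ∎

*Proof of Lemma 7.* Choose $z_*$ with $H(\cdot,z_*)\not\equiv0$, and let $v$ maximize $|H(\cdot,z_*)|$ on the unit sphere. The Lagrange condition and Euler's identity give

$$\dot H(v,z_*)=\mu v,\qquad\mu=d\,H(v,z_*)\ne0.\tag{5}$$

If every feature equals $z_*$, then $\Psi_k(v)=\mu^{(q^k-1)/(q-1)}v$. In that case, provided $\bar H(v)\ne0$,

$$|\Lambda_k(v)|^{1/D_k}\longrightarrow|\mu|^{1/(q-1)}>0.\tag{6}$$

Let $\ell\ge1$ bound the degree of $H$ in $z$. With $\bar H$ held fixed, $\Lambda_k(v)$ is a polynomial in $Z_1,\dots,Z_k$. Its degree in $Z_j$ is at most $d\ell q^{k-j}=\ell q^{-j}D_k$.

*Case (a).* Since $f(\cdot,X)$ is bounded below, $H(v,Z)\ge0$. The polynomial $H(v,\cdot)$ is nonzero and $Z$ has a density, so $H(v,Z)>0$ almost surely. Hence $\bar H(v)>0$.

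Fix $k$ and $a>0$. For $0\le j\le k$, let $\Lambda_k^{(j)}$ be the value of $\Lambda_k(v)$ at the features $(Z_1,\dots,Z_j,z_*,\dots,z_*)$. For $j\ge1$, apply Lemma 9 to $Z_j$, conditionally on $Z_1,\dots,Z_{j-1}$:

$$\mathbb P\Big[|\Lambda_k^{(j)}|<e^{-(a+j)\ell q^{-j}D_k}\,|\Lambda_k^{(j-1)}|\Big]\le Ce^{-c(a+j)}.$$

By a union bound over $j$, with probability at least $1-C'e^{-ca}$,

$$|\Lambda_k(v)|^{1/D_k}\ge|\Lambda_k^{(0)}|^{1/D_k}\exp\Big(-\ell\sum_{j\ge1}(a+j)q^{-j}\Big),$$

where $C'$ does not depend on $k$ or $a$. By the reverse Fatou lemma, this inequality holds for infinitely many $k$ with probability at least $1-C'e^{-ca}$. By (6), $\mathbb P[\kappa>0]\ge1-C'e^{-ca}$. Let $a\to\infty$.

*Case (b).* Here $\bar H=N^{-1}\sum_iH(\cdot,z_i)$. Fix the sequence of sampled indices. Then $\Lambda_k(v)$ is a polynomial in $(z_1,\dots,z_N)$ of degree at most $\ell+\sum_j\ell q^{-j}D_k=O(D_k)$. At the point $(z_*,\dots,z_*)$ we have $\bar H(v)=H(v,z_*)\ne0$, so (6) holds there.

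By Lemma 8, $\kappa>0$ for almost every $(z_1,\dots,z_N)$. By Fubini's theorem, the feature tuples for which $\mathbb P[\kappa=0]>0$ form a null set. This is the null set of Assumption 7(b). ∎

### D.2 Explosion from Almost Every Initialization

*Proof of Theorem 3(2).* We let the first label play the role that $\theta_0$ played in part 1.

Apply Lemmas 6 and 7 to the run that starts at time one. It uses the data $X_2,X_3,\dots$ and the rates $\eta_1,\eta_2,\dots$, whose series satisfies $B_q'\le qB_q<\infty$. In this proof, $\Lambda_k$ and $\kappa$ refer to that run. Fix $X_2,X_3,\dots$ with $\kappa>0$.

Let $\phi_L$ be the part of $\phi$ of degree $L$ in $\theta$. Let $J$ and $J_L$ be the Jacobians of $\phi$ and $\phi_L$ in $\theta$. Since $H=\frac12\|\phi_L\|^2$, the vector $u=\phi_L(v,z_*)$ is nonzero, and (5) reads $J_L(v,z_*)'u=\mu v$. Define

$$W(\theta,z)=J(\theta,z)'u,\qquad Q_k(\theta,z)=\Lambda_k(W(\theta,z)).$$

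The polynomial $Q_k$ has degree $O(D_k)$. We have $W(tv,z_*)=\mu t^{L-1}v$ plus terms of lower order in $t$. So $Q_k(tv,z_*)$ has degree at most $(L-1)D_k$ in $t$, and its coefficient at that degree is $\mu^{D_k}\Lambda_k(v)$. By (2),

$$\limsup_k\max_{|t|\le1}|Q_k(tv,z_*)|^{1/D_k}\ge2^{-(L-1)}|\mu|\kappa>0 .$$

By Lemma 8, for almost every $(\theta_0,z)$,

$$\kappa(\theta_0,z):=\limsup_k|Q_k(\theta_0,z)|^{1/D_k}>0.\tag{7}$$

Fix such a pair, and let $X_1=(z,y)$. Then $\theta_1=w_0+\eta_0J(\theta_0,z)'y$, where $w_0$ does not depend on $y$. Hence $F(\theta_{k+1})$ is a polynomial in $y$ of degree at most $D_k$. On the line $y=tu$ we have $\theta_1=w_0+t\eta_0W(\theta_0,z)$. By Lemma 6 and (2),

$$\limsup_k\ \sup_{\|y\|\le R\|u\|}|F(\theta_{k+1})|^{1/D_k}\ge\tfrac12R\,\eta_0\,e^{-B_q'}\,\kappa(\theta_0,z).$$

The right side tends to infinity with $R$. Lemma 8, with $a=2^q$ and $R$ large, gives a set of labels $y$ of positive measure on which $\limsup_k|F(\theta_{k+1})|^{1/D_k}\ge2^q$. Since $D_{k+1}=qD_k$, the run explodes for these labels.

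Finally, $Z_1$ has a density and is independent of $X_2,X_3,\dots$. By Fubini's theorem, for almost every $\theta_0$, (7) holds at $z=Z_1$ with probability one. Given $Z_1,X_2,X_3,\dots$, the label $Y_1$ has a positive density. So the conditional probability of explosion is almost surely positive. ∎

### D.3 The Cost of Stability

*Proof of Proposition 4.* The update $G_k(\theta)=(1-\eta_k)\theta-\eta_k\theta^3$ is odd and continuous. So the first $k$ updates map an interval $[-R_0,R_0]$ onto an interval $[-R_k,R_k]$.

We first show that stability from every point makes $\{R_k\}$ bounded. Each orbit is bounded, so at some time $k$ it satisfies $(1+\theta_k^2)\sup_{j\ge k}\eta_j<2$. From then on $|\theta_j|$ is nonincreasing. This inequality is an open condition on $\theta_0$, so compactness of $[-R_0,R_0]$ gives $\sup_kR_k<\infty$.

Next we bound $R_k$ from below. By (2), $R_{k+1}\ge\eta_kR_k^3/8$. The identity $8G_k(R/2)-G_k(R)=3(1-\eta_k)R$ also gives $R_{k+1}\ge(1-\eta_k)R_k/3$.

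Call step $k$ *long* if $\eta_k\ge(k+2)^{-2}$, and let $n_k$ count the long steps before $k$. Put $c_k=\log(8(k+2)^2)$. At a long step, $\log R_{k+1}\ge3\log R_k-c_k$. At any other step, $\log R_{k+1}\ge\log R_k-c_k$. Hence

$$3^{-n_k}\log R_k\ge\log R_0-\sum_{j\ge0}c_j3^{-n_j}.$$

Suppose $\liminf_kt_k/\log k>0$. The rates of the steps that are not long are summable, and $\eta_k\to0$. So $n_k\to\infty$ and $t_k=o(n_k)$, which gives $n_k/\log k\to\infty$. The series above therefore converges. For large $R_0$ we get $R_k\to\infty$, a contradiction.

For the last assertion, only countably many orbits hit zero. Every other bounded orbit satisfies $|\theta_{k+1}|\ge e^{-C\eta_k}|\theta_k|$ for all large $k$, and hence $|\theta_k|\ge ce^{-Ct_k}$ for some $c>0$. Evaluate this bound along a subsequence on which $t_k=o(\log k)$. ∎
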